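# Tight Lower Bounds for Logarithmic and Volumetric-Logarithmic Path Following in Linear Fisher Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear Fisher market with $p$ consumers, $p$ goods and unit total budget, Anstreicher proved iteration bounds of $O(p\ln(1/\epsilon))$ for the logarithmic barrier and $O(p^{3/4}\ln(1/\epsilon))$ for a combination of the volumetric and logarithmic barriers. We construct markets on which both bounds are attained, up to a constant factor. Our lower bounds apply to every algorithm that moves along line segments, of any length and direction, while keeping the slacks within a fixed factor of their values at some point of the central path. They hold for large $p$ and $\exp(-p^{1/5})\le\epsilon\le p^{-C}$, where $C$ is an absolute constant. In the same model, no other fixed combination of the two barriers improves on the exponent $3/4$. For paths defined by arbitrary weights between $1/p$ and $1$ we obtain the exponent $1/2$, which a variant of the Lee-Sidford barrier attains up to logarithmic factors.

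**Keywords:** Interior-point algorithm, Fisher equilibrium, Volumetric barrier, Weighted analytic center, Lower bound.

## 1 Introduction

This paper concerns the number of steps that a path-following algorithm needs to solve

$$
\begin{aligned}
\text{(DEGF)}\quad \max\quad & \sum_{i=1}^p w_i\ln z_i\\
\text{s.t.}\quad & s_{ij}:=y_j-u_{ij}z_i\ge 0,\quad i,j=1,\dots,p\\
& s_0:=1-e^Ty\ge 0,\quad z\ge 0,
\end{aligned}
$$

where $w>0$, $e^Tw=1$ and $u_{ij}\ge0$. Up to an additive constant, DEGF is the dual of the Eisenberg-Gale program for a Fisher market with budgets $w_i$ and linear utilities $u_{ij}$. It has $m=2p$ variables and $n=p^2+p+1$ constraints.

Ye [14] gave a primal-dual algorithm for this market problem. Anstreicher [5] treated it as an instance of linear programming with weighted centering. He showed that $O(p\ln(1/\epsilon))$ iterations suffice with the logarithmic barrier. Using the volumetric-logarithmic barrier of [13, 4], he lowered the count to $O((mn)^{1/4}\ln(1/\epsilon))=O(p^{3/4}\ln(1/\epsilon))$.

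These counts come from a short-step analysis that applies to all polyhedra, whereas DEGF is very special. All but one of its constraints are homogeneous and involve at most two variables, and each consumer-good pair contributes only one constraint. One might therefore hope to improve the counts by taking longer steps and exploiting this structure. We show that this is impossible for algorithms that take straight steps and keep the slacks within a fixed factor of central values. For $\exp(-p^{1/5})\le\epsilon\le p^{-C}$, both counts are correct to within a constant factor.

The closest earlier results concern general linear programs. Todd and Ye [11] obtained a lower bound of order $n^{1/3}$ for long-step primal-dual algorithms. Deza, Nematollahi and Terlaky [6] bent the logarithmic central path by repeating redundant constraints, and obtained $\sqrt n$ up to logarithmic factors; see also Mut and Terlaky [8]. Nesterov and Todd [10] used Riemannian distance to bound the number of short steps. Counting the segments of a curve near the central path, as we do, is the approach of [1, 2, 3]. The examples in [1, 3] rule out strong polynomiality, but they use an extremely large range of the path parameter and do not determine the coefficient of $\ln(1/\epsilon)$. We know of no published lower bound that matches $(mn)^{1/4}\ln(1/\epsilon)$ for steps of unrestricted length, or that matches either count for Fisher markets.

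Our construction borrows two ideas. As in [6], many nearly parallel constraints act as one heavy barrier term. As in Zadeh's network [15], successive increments of a flow cross a bridge in alternating directions. The volumetric term requires a further device, which makes selected leverage scores small while having little effect on the gradient of the barrier.

Section 2 defines the paths and the algorithms that we consider. Section 3 constructs the market, and Section 4 proves the lower bounds. In Section 5 we show that a barrier of Lee and Sidford [7] reduces the exponent to $1/2$, and that our construction also gives a nearly matching lower bound there.

**Notation** The vector of ones is $e$, gradients are column vectors, and $\|\cdot\|$ is the Euclidean norm. Consumers are indexed by $i$ and goods by $j$. The index $k$ runs over constraints, or over the edges of a graph.

## 2 The central paths

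Let $s_k$ range over the $n$ slacks $s_{ij}$, $z_i$ and $s_0$. The logarithmic and volumetric barriers are $F=-\sum_k\ln s_k$ and $V=\frac12\ln\det H$, where $H=\nabla^2F$. Put

$$b_k=H^{-1/2}\nabla s_k/s_k,\qquad \sigma_k=\|b_k\|^2 .$$

Then $\sum_kb_kb_k^T=I$, so the *leverage scores* $\sigma_k$ lie in $[0,1]$. Moreover $\nabla V=-\sum_k\sigma_k\nabla s_k/s_k$; see [12]. We consider the barriers

$$\Psi=(1-\theta)V+\theta F-\chi\Big(\sum_i\ln z_i+\sum_j\ln s_{1j}\Big),\qquad 0\le\theta,\chi\le1. \tag{1}$$

The choice $\theta=1$, $\chi=0$ gives $F$. The barrier $G$ used for DEGF in [5] is a positive multiple of (1), with $\theta\sim2/p$.

A minimizer of $\Psi-t\sum_iw_i\ln z_i$, for $t\ge0$, satisfies

$$\sum_j\nu_{ij}\frac{u_{ij}z_i}{s_{ij}}=tw_i+\nu_i\quad\text{for all } i,\qquad \sum_i\frac{\nu_{ij}}{s_{ij}}=\lambda\quad\text{for all } j. \tag{2}$$

Here $\nu_k=(1-\theta)\sigma_k+\theta$, increased by $\chi$ for the slacks in the last term of (1), and $\lambda=\nu_0/s_0$.

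It is convenient to work in the cone $\mathcal C=\{(y,z)\mid z>0,\ s_{ij}>0\ \forall i,j\}$. We distinguish two classes of *centers*, each center having a parameter $t\ge0$.

- **Class $\mathrm H_\theta$**, for $0\le\theta\le1$, consists of the minimizers just described, for any $\chi\in[0,1]$.
- **Class $\mathrm W_\theta$**, for $1/p\le\theta\le1$, consists of all points of $\mathcal C$ that satisfy (2) for some $\lambda$ and some weights with $|\nu_i|\le2$, $0\le\nu_{ij}\le1$, and $\nu_{ij}\ge\theta$ whenever $u_{ij}>0$.

In the second class the weights may change arbitrarily from one center to another.

A point of $\mathcal C$ is called *$\epsilon$-optimal* if

$$\phi(y,z):=\ln(e^Ty)-\sum_iw_i\ln z_i$$

is within $\epsilon$ of its infimum on $\mathcal C$. Since $\phi$ is invariant under scaling, every $\epsilon$-optimal interior point of DEGF has this property. Two points of $\mathcal C$ are *$\Gamma$-close* if each $s_{ij}$ and each $z_i$ differs between them by a factor of at most $\Gamma$.

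**Definition 1** *A $(\Gamma,\epsilon)$-trajectory for a class of centers is a polygonal curve in $\mathcal C$ such that*

1. *each of its points is $\Gamma$-close to a center in the class;*
2. *its first point is $\Gamma$-close to such a center with $t\le p$;*
3. *its last point is $\epsilon$-optimal.*

We place no restriction on how the segments are computed, and $t$ need not be monotone.

If a point has Newton decrement at most $1/3$ for a strongly 1-self-concordant function on the feasible region, then it is 2-close to the minimizer. Indeed, the minimizer is at distance at most $1/2$ in the local norm, and the Dikin ellipsoid is feasible [9]. The points that are 2-close to a given center form a convex set. Thus the barrier algorithms of [5], run with such a tolerance, produce trajectories. So do predictor-corrector algorithms whose steps remain in this neighborhood.

Primal-dual algorithms are covered by $\mathrm W_\theta$. Suppose that an allocation $(a_{ij})$, with $\sum_ia_{ij}=1$, satisfies

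$$\theta/t\le a_{ij}s_{ij}\le1/t,\qquad \Big|z_i\sum_ju_{ij}a_{ij}-w_i\Big|\le2/t .$$

Then (2) holds with $\nu_{ij}=ta_{ij}s_{ij}$ and $\lambda=t$. With constant $\theta$, this includes narrow neighborhoods of the kind used in [14].

Definition 1 does not cover curved steps, one-sided wide neighborhoods, or algorithms that may move far from the path before recentering.

## 3 The market

Fix $\Gamma\ge1$ and a class of centers, and let $p$ be sufficiently large in terms of $\Gamma$. Put $\bar\theta=\max\{\theta,1/p\}$ and

$$(g,N)=\begin{cases}\big(\lceil\bar\theta^{-1/4}\rceil,\ \lceil\bar\theta^{-1/4}\rceil^4\big)&\text{for }\mathrm H_\theta,\\ (1,\ 0)&\text{for }\mathrm W_\theta.\end{cases}$$

Define

$$K=pg\sqrt{\bar\theta},\qquad R=2\lceil p^{0.45}\rceil,\qquad L=\lfloor\gamma K/R\rfloor,\qquad P=\lfloor p/4\rfloor .$$

The constant $\gamma\in(0,1/100]$ depends only on $\Gamma$ and is chosen in Lemma 3. Since $K\ge\sqrt p$, we have $L\to\infty$ as $p\to\infty$. Let $T$ be an integer with $1\le T\le p^{1/5}$, and set

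$$\Lambda=p2^T,\qquad B=\Lambda^{C_0},\qquad \eta=B^{-2},$$

where $C_0$ is a sufficiently large absolute integer constant.

We first describe a directed network in which each arc $k$ has a *cost* $c_k$ and a *nominal flow* $\bar x_k$. It consists of a driver and $T$ stages. In stage $\tau=1,\dots,T$ we write

$$\kappa=2^{-\tau},\qquad h=\kappa/R,\qquad d=h/(10L).$$

**The driver.** Two nodes $o$ and $o'$ are joined by $P^2$ parallel arcs from $o$ to $o'$. They are also joined by $P$ directed two-arc paths from $o$ to $o'$, each with its own middle node. All these arcs have cost $0$ and nominal flow $(1+2^{-T})/(2P^2+2P)$.

**The chain of a stage.** There are nodes $v_0,\dots,v_L$. *Link* $l$ consists of *forward* arcs from $v_{l-1}$ to $v_l$ and *backward* arcs from $v_l$ to $v_{l-1}$. In each direction there is one *wall*, of cost $d$, and there are $N$ *springs*, of cost $2gd$. The backward wall has nominal flow $5h/4+4ld$. Every other arc of the link has nominal flow $h$.

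**The valves of a stage.** A *valve* from $v$ to $v'$ with threshold $c$ is a new node with two outgoing arcs. Its *main* arc goes to $v'$ and has cost $c$. Its *return* arc goes to $v$ and has cost $0$. Both have nominal flow $h/2$. For $r=1,\dots,R$ there is an entry valve and an exit valve, both with threshold $\kappa+rh$:

- For odd $r$, the entry valve leads from $o'$ to $v_0$, and the exit valve from $v_L$ to $o$.
- For even $r$, the entry valve leads from $o'$ to $v_L$, and the exit valve from $v_0$ to $o$.

The intended behavior is as follows. While the slack of the driver arcs is halved, the valves of one stage close in turn, and the flow in its chain sweeps up or down about $R$ times. In each sweep the $L$ links move, one after another, from one wall to the other. The springs reduce the leverage of a wall that is not nearly tight to $O(g^{-2})$. This allows a driver of weight about $\bar\theta p^2$ to separate $RL\approx\gamma K$ such moves.

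To obtain a market, replace each node by an equal number of consumers and goods, called its *size*. Middle nodes and valves have size $1$, chain nodes have size $g^2+1$, and $o$ and $o'$ have size $P$. Since $g^3\sqrt{\bar\theta}\le8p^{1/4}$, the total size is at most

$$3P+T(2R+4Lg^2)\le 3p/4+O(p^{0.65})+16\gamma p\le p .$$

Enlarge $o$ so that the total is exactly $p$.

Join the consumers and goods within each node by a path that alternates between them. Its edges, called *bonds*, have cost $0$ and nominal flow $B$. Represent each arc from $v$ to $v'$ by an edge between a consumer of $v$ and a good of $v'$. The sizes permit us to use a different pair for every arc. This produces a connected simple bipartite graph. Let consumer 1 be the consumer at the end of the path in $o'$. No arc leaves $o'$, so this consumer has just one edge, a bond.

For a consumer or good $a$, let $M_a$ be the total nominal flow on its edges, and let $W=\sum_k\bar x_k\le p^2B$. The market is

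$$w_i=\frac{M_i}{W},\qquad u_{ij}=\begin{cases}M_j/(1+\eta c_k)&\text{if } k=ij\text{ is an edge},\\0&\text{otherwise.}\end{cases} \tag{3}$$

These numbers are rational, with $O(\ln\Lambda)$ bits each. Every arc has cost and nominal flow at most $1$, so $\bar x^Tc\le p^2$.

At a point of $\mathcal C$, define *potentials* by $z_i=e^{\eta\pi_i}$ and $y_j=M_je^{\eta\pi_j}$. The *length* of an edge $k=ij$ is

$$\ell_k=\frac1\eta\ln\frac{y_j}{u_{ij}z_i}=c'_k+\pi_j-\pi_i>0,\qquad c'_k=\frac{\ln(1+\eta c_k)}{\eta}\in[0,c_k].$$

Since $e^{\eta\ell_k}-1=s_{ij}/(u_{ij}z_i)$, the lengths at two $\Gamma$-close points differ by a factor of at most $\Gamma^2$. We also have

$$\frac{u_{ij}z_i}{s_{ij}}\le\frac1{\eta\ell_k}\le\frac{y_j}{s_{ij}}=\frac{u_{ij}z_i}{s_{ij}}+1. \tag{4}$$

Let $\mathcal L=\sum_k\bar x_k\ell_k$, and call a point *tame* if $\mathcal L\le p^4$.

We call a quantity *moderate* if its magnitude is at most $\Lambda^{O(1)}$, and *negligible* if its magnitude is at most $\Lambda^{O(1)}/B$. The exponents are absolute and do not depend on $C_0$. We write $\simeq$ for equality up to a negligible error. Only finitely many forms of estimate occur below. We can therefore fix $C_0$ so large that every negligible error is less than $1/p$ times the quantity with which it is compared, such as $d$ or $\kappa^2$, whose reciprocal is moderate.

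At a tame point all lengths are moderate, and the lengths of bonds are negligible. Hence all potential differences are moderate, and those within a node are negligible. Give each node the potential of one fixed member. Then

$$\ell_k\simeq c_k+\pi_{v'}-\pi_v\qquad\text{for every arc }k\text{ from }v\text{ to }v'. \tag{5}$$

In particular, the two wall lengths of a link sum to $2d$, and $|\pi_{v_l}-\pi_{v_{l-1}}|\le d$, in both cases up to a negligible error. The spring lengths therefore lie in $[gd/2,4gd]$.

**Lemma 1** *At a tame center of the chosen class the following hold.*

1. *In class $\mathrm H_\theta$, the weights $\nu_k$ on the edges of any cut of the graph sum to at least $1/2$.*
2. *We have $t>p$, and $\mu:=W/(\eta t)$ is moderate.*
3. *The flows $x_k:=\mu\nu_k/\ell_k$ satisfy $\sum_{k\ni a}x_k\simeq M_a$ for every consumer or good $a$.*
4. *We have $\mathcal L\le2p^2\mu+p^2+1$.*

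Proof: Let $S$ be one side of a cut and let $\alpha=\sum_{j\in S}y_j/e^Ty$. Consider the direction in which the variables in $S$ change at relative rate $1-\alpha$, and the others at relative rate $-\alpha$. Let $\delta_k$ be the relative rate of change of $s_k$. Then $\delta_0=0$, and $|\delta_k|\le1$ unless $k$ is an edge of the cut. For an edge of the cut, (4) gives $|\delta_k|\ge1/(\eta\ell_k)-1\ge\sqrt n$. The Cauchy-Schwarz inequality gives $\sigma_k\ge\delta_k^2/\|\delta\|^2$. Thus the leverage scores on the cut sum to at least $1/2$, which proves 1).

Let $k$ be the bond of consumer 1. In either class $\nu_k\ge1/p$, and tameness gives $\ell_k\le p^4/B$. By (2),

$$t\ge tw_1\ge\frac{\nu_k}{e^{\eta\ell_k}-1}-2\ge\frac{B}{4\eta p^5}.$$

Hence $t>p$ and $\mu\le4p^7$, which proves 2).

For 3), multiply (4) by $\nu_{ij}W/t$, and note that $W/t=\eta\mu$ is negligible. For a pair that is not an edge we have $u_{ij}=0$ and $y_j/s_{ij}=1$. Thus (2) gives

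$$\sum_{k\ni i}x_k\simeq M_i,\qquad \sum_{k\ni j}x_k\simeq\lambda'y_j,\qquad\text{where }\lambda'=W\lambda/t .$$

Summing both families of relations shows that $\lambda'e^Ty\simeq W$. Since potential differences are moderate and $\eta W$ is negligible, $\lambda'y_j\simeq Wy_j/e^Ty\simeq M_j$.

Finally, subtract a constant from the potentials so that they are moderate. By 3),

$$\sum_k(x_k-\bar x_k)(\ell_k-c'_k)=\sum_{k=ij}(x_k-\bar x_k)(\pi_j-\pi_i)\simeq0 .$$

Part 4) follows because $x^Tc'\ge0$, $x^T\ell\le2p^2\mu$ and $\bar x^Tc'\le p^2$. □

**Lemma 2** *At a tame center of class $\mathrm H_\theta$, each link has a number $\varrho\in[0,16d^2/g^2]$ such that $\sigma_k\simeq\varrho/\ell_k^2$ for all of its arcs with $\ell_k\ge d/p$.*

Proof: Put $\xi_i=H^{-1/2}\nabla\ln z_i/\eta$ and $\xi_j=H^{-1/2}\nabla\ln y_j/\eta$. For an edge $k=ij$,

$$b_k=\eta\xi_i+\frac{\eta y_j}{s_{ij}}(\xi_j-\xi_i),\qquad \frac1{\ell_k}\le\frac{\eta y_j}{s_{ij}}\le\frac1{\ell_k}+\eta. \tag{6}$$

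The vector $\eta\xi_i$ is the $b$-vector of the constraint $z_i\ge0$, so it has norm at most $1$. Consequently $\|\xi_j-\xi_i\|\le2\ell_k$. All differences of the vectors $\xi$ are therefore moderate, and differences within a node are negligible.

By (2), $\lambda e^Ty=t+\sum_i\nu_i+\sum_{ij}\nu_{ij}\ge t$. Using $\|b_0\|\le1$ and $s_0=\nu_0/\lambda\le1/\lambda$, we obtain

$$\Big\|\sum_j\frac{y_j}{e^Ty}\xi_j\Big\|\le\frac{s_0}{\eta\, e^Ty}\le\frac1{\eta t}=\frac\mu W .$$

Thus every vector $\xi$ is moderate, and the term $\eta\xi_i$ in (6) is negligible.

Let $\zeta$ be the difference between the vectors $\xi$ of fixed members of the two nodes of the link. By (6), $b_k\simeq\pm\zeta/\ell_k$ for its arcs with $\ell_k\ge d/p$. This gives the asserted formula with $\varrho=\|\zeta\|^2$. If $\zeta\ne0$, evaluate $\sum_kb_kb_k^T=I$ in the direction of $\zeta$, and keep only the $2g^4$ springs. The result is $2g^4\varrho/(4gd)^2\le2$, as required. □

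By Lemma 1(3), the flows $x$ and $\bar x$ have the same net outflow from any set of nodes, up to a negligible error. We record the consequences at a tame center.

The two flows out of a valve sum to $h$, up to a negligible error. We call the flow on its main arc its *throughput*. Let $J_\tau$ be the total throughput of the exit valves of stage $\tau$. Conservation on the chain shows that the total throughput of the entry valves is $\simeq J_\tau$.

Within a stage, let $I$ be the total throughput of the odd entry valves minus that of the even exit valves. Since $R$ is even, conservation on $\{v_0,\dots,v_{l-1}\}$ gives

$$\text{net forward flow in link }l\ \simeq\ I-h/4-4ld. \tag{7}$$

Let $J$ be the total flow on the arcs leaving $o$. Conservation at $o$ gives

$$J\simeq2^{-T}+\sum_\tau J_\tau,\qquad\text{and hence}\qquad 2^{-T-1}\le J\le2. \tag{8}$$

Finally, let $X$ be the length of one fixed arc from $o$ to $o'$, and let $\nu_D$ be the total weight of the driver arcs. Every route through the driver has length $\simeq X$, and the two flows at a middle node agree up to a negligible error. Summing $x_k\ell_k=\mu\nu_k$ over the driver gives

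$$XJ\simeq\mu\nu_D,\qquad \bar\theta p^2/25\le\nu_D\le p^2. \tag{9}$$

For the lower bound on $\nu_D$, use the $P^2$ parallel arcs if $\theta\ge1/p$. Otherwise apply Lemma 1(1) to each of the $P$ middle nodes.

## 4 Complexity results

We now describe the points that are close to a center. A wall is called *short* at a point if its length there is at most $d/4$. In that case, at a tame point, the opposite wall has length at least $d$.

**Lemma 3** *There is a choice of $\gamma$, depending only on $\Gamma$, for which the following holds. Let $Q$ be $\Gamma$-close to a center, and fix a stage. Assume that $\mathcal L\le p^3$ and $X\le4\kappa$ at $Q$. Then, at $Q$ and in that stage:*

1. *For each $l=1,\dots,L-1$, either the forward walls of links $1,\dots,l$ are all short, or the backward walls of links $l+1,\dots,L$ are all short.*
2. *If $X=2\kappa+(2r+1)h$ with $1\le r<R$, then all forward walls are short when $r$ is odd, and all backward walls are short when $r$ is even.*

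Proof: The center is tame because $\Gamma^2p^3\le p^4$. Flows, weights and $\mu$ will refer to the center. Lengths and potentials refer to $Q$, and are starred when they refer to the center. Every arc has weight at most $1$, so $x_k\le\Gamma^2\mu/\ell_k$. Constants in $O(\cdot)$ depend on $\Gamma$ but not on $\gamma$.

*Step 1: the valves.* In any stage put $\alpha=\pi_{o'}-\pi_{v_0}$ and $\beta=X-\alpha$. The potentials of $v_0$ and $v_L$ differ by at most $Ld=h/10$, up to a negligible error. Consider an entry valve with threshold $c$. By (5), the length of its main arc minus that of its return arc is within $h/8$ of $c-\alpha$. If $|c-\alpha|\ge h/2$, the longer arc therefore has flow at most

$$2\Gamma^2\mu/|c-\alpha|. \tag{10}$$

This is the main arc if $c>\alpha$, and the return arc if $c<\alpha$. The same holds for exit valves, with $\beta$ in place of $\alpha$.

*Step 2: a bound on $\mu$.* Consider a stage with scale $\kappa'\ge8\kappa$. One of its two numbers $\alpha,\beta$ is at most $X/2\le\kappa'/4$, and its thresholds exceed $\kappa'$. By (10), either all its entry valves or all its exit valves have throughput at most $4\Gamma^2\mu/\kappa'$.

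Up to a negligible error, these stages together contribute at most $R\Gamma^2\mu/\kappa$ to (8). The other stages and the term $2^{-T}$ contribute at most $8\kappa$. Thus $J\le9\kappa+R\Gamma^2\mu/\kappa$. Since $X^*\le4\Gamma^2\kappa$, (9) implies

$$\mu\bar\theta p^2=O(\kappa^2+R\mu).$$

Now $R=o(p)$ and $\bar\theta p^2\ge p$. Using also $\kappa=10RLd\le10\gamma Kd$, we conclude that

$$\mu=O\Big(\frac{\kappa^2}{\bar\theta p^2}\Big)=O(\gamma^2g^2d^2). \tag{11}$$

*Step 3: the links.* We claim that if a link carries net flow at least $d$ in one direction, then its wall in that direction is short. By symmetry, suppose that the forward wall is not short. Its length at the center then exceeds $d/(4\Gamma^2)$.

In class $\mathrm W_\theta$ there are no springs and $g=1$, so the net forward flow is at most $O(\mu/(g^2d))$.

In class $\mathrm H_\theta$, Lemma 2 shows that this wall and the springs satisfy

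$$x_k\simeq\mu q(\ell_k^*),\qquad q(\ell)=\frac\theta\ell+\frac{(1-\theta)\varrho}{\ell^3}.$$

Here $\theta\le16/g^4$ and $\varrho\le16d^2/g^2$. For the forward wall we obtain $q(\ell_k^*)=O(1/(g^2d))$.

The forward and backward springs have lengths $\simeq2gd+\delta$ and $\simeq2gd-\delta$ at the center, where $\delta=\pi^*_{v_l}-\pi^*_{v_{l-1}}$ and $|\delta|\le1.1d$. By the mean value theorem,

$$g^4\,|q(2gd+\delta)-q(2gd-\delta)|=O\Big(g^4d\Big(\frac\theta{(gd)^2}+\frac\varrho{(gd)^4}\Big)\Big)=O\Big(\frac1{g^2d}\Big).$$

The backward wall can only decrease the net forward flow.

In both classes, then, the net forward flow is at most $O(\mu/(g^2d))$ plus a negligible error. By (11), $\mu/(g^2d)=O(\gamma^2d)$. We choose $\gamma$ small enough that the net flow is less than $d$, which proves the claim.

If $I\ge h/4+(4l+2)d$, then by (7) links $1,\dots,l$ carry net forward flow at least $d$. Otherwise links $l+1,\dots,L$ carry net backward flow at least $d$. This proves 1).

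*Step 4: the alternation.* Under the assumption of 2), the average of $\alpha$ and $\beta$ is $\kappa+(r+\frac12)h$. Suppose that $\alpha\ge\beta$; in the other case interchange entry and exit valves.

Apply (10) to the return arcs of entry valves $1,\dots,r$, and to the main arcs of exit valves $r+1,\dots,R$. Summing the resulting harmonic series and using (11), we find that their total flow is

$$O\Big(\frac{\mu\ln R}{h}\Big)=O\Big(\frac{hR^2\ln R}{p}\Big)=o(h).$$

Thus the first $r$ entry valves have total throughput $rh-o(h)$, while all exit valves together have throughput at most $rh+o(h)$. The entry and exit totals agree up to a negligible error. It follows that, on both sides, valves $1,\dots,r$ have throughput $h$ and the remaining valves have throughput $0$, with total absolute error $o(h)$.

Hence $I=h+o(h)$ for odd $r$, and $I=o(h)$ for even $r$. Since $h/4\le h/4+4ld\le0.65h$, part 2) follows from (7) and Step 3. □

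**Theorem 1** *There is an absolute constant $C$ with the following property. Fix $\Gamma\ge1$, let $p$ be sufficiently large in terms of $\Gamma$, and let $\exp(-p^{1/5})\le\epsilon\le p^{-C}$.*

1. *For every $\theta\in[0,1]$ there is a market with $p$ consumers and $p$ goods on which every $(\Gamma,\epsilon)$-trajectory for $\mathrm H_\theta$ has*
$$\Omega\big(\max\{p^{3/4},\,\theta^{1/4}p\}\ln(1/\epsilon)\big)$$
*segments.*
2. *For every $\theta\in[1/p,1]$ there is such a market on which every $(\Gamma,\epsilon)$-trajectory for $\mathrm W_\theta$ has $\Omega(\theta^{1/2}p\ln(1/\epsilon))$ segments.*

*The implied constants depend only on $\Gamma$. Each budget and utility is a rational number with $O(\ln(1/\epsilon))$ bits.*

Proof: Take $C=8C_0$ and $T=\lfloor\log_2(1/\epsilon)/C\rfloor$. Then $1\le T\le p^{1/5}$, $\epsilon\le B^{-4}$ and $\ln\Lambda=O(\ln(1/\epsilon))$. Consider any trajectory for the market (3). We first show that it passes through all the stages.

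At its first point $\mathcal L>p^3$. Otherwise the associated center would be tame, and Lemma 1(2) would give $t>p$.

Next consider its last point. Jensen's inequality gives, throughout $\mathcal C$,

$$\phi\ge\ln W+\frac\eta W\Big(\sum_jM_j\pi_j-\sum_iM_i\pi_i\Big)=\ln W+\frac\eta W(\mathcal L-\bar x^Tc').$$

The point $\pi=0$ is in the closure of $\mathcal C$ and has $\phi=\ln W$. The last point therefore satisfies $\mathcal L\le p^2+\epsilon W/\eta<p^3$, and its center is tame.

Let $k$ be the bond of consumer 1. Raising $z_1$ until this constraint is tight lowers $\phi$ by $w_1\eta\ell_k$, where $w_1=B/W$. By $\epsilon$-optimality, $\ell_k\le p^2B^{-2}$. At the center we have $x_k\simeq B$ and $\nu_k\ge1/p$, so $\mu=x_k\ell_k^*/\nu_k$ is negligible. By (8) and (9), $X$ is negligible at the center, and hence at the last point. In particular $X<2^{-T}$ there.

Discard the part of the trajectory before the last point at which $\mathcal L=p^3$. On the remainder, $\mathcal L\le p^3$. The center associated with the new first point has $\mathcal L\ge p^3/\Gamma^2$, so $\mu\ge1$ by Lemma 1(4). Then (8) and (9) give $X\ge p/(51\Gamma^2)>2$ at the new first point.

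Thus $X$ passes continuously from above $2$ to below $2^{-T}$. For each stage and each $r=1,\dots,R-2$, choose a subcurve on which $X$ passes from $2\kappa+(2r+3)h$ to $2\kappa+(2r+1)h$, and lies strictly between these values in its interior. These ranges lie in $(2\kappa,4\kappa)$, so the $T(R-2)$ subcurves have disjoint interiors. Lemma 3 applies at all of their points.

Fix one subcurve and an index $l\in\{1,\dots,L-1\}$. The two alternatives in Lemma 3(1) define closed sets that cover the subcurve. By Lemma 3(2), each set contains an endpoint. Since the subcurve is connected, it has a point $Q_l$ at which both alternatives hold. For any $l\ne l'$, it follows that

$$\text{some wall has length at most } d/4\text{ at }Q_l\text{ and at least } d\text{ at }Q_{l'}. \tag{12}$$

No segment contains three of these points. To see this, suppose that $Q_l$ lies between $Q_{l'}$ and $Q_{l''}$. Rescale each of the three points so that $z_1=1$. The lengths are unchanged, and $Q_l$ is still a convex combination of the other two. We may assume that the coefficient of $Q_{l'}$ is at least $1/2$, so that $s_{ij}(Q_l)\ge s_{ij}(Q_{l'})/2$ for all $i,j$. At a tame point with $z_1=1$, every edge $k=ij$ satisfies

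$$s_{ij}=u_{ij}z_i(e^{\eta\ell_k}-1)=(1+o(1))\,\eta u_{ij}\ell_k .$$

Hence $\ell_k(Q_l)\ge\ell_k(Q_{l'})/3$ for every edge, contradicting (12).

Each subcurve therefore has at least $(L-1)/2$ segments, and at least $(L-3)/2$ breakpoints in its interior. The number of segments in the trajectory is at least

$$T(R-2)(L-3)/2=\Omega(K\ln(1/\epsilon)).$$

Finally, $K\ge\bar\theta^{1/4}p$ for $\mathrm H_\theta$, and $K=\theta^{1/2}p$ for $\mathrm W_\theta$. □

Combining Theorem 1 with the upper bounds in [5, Section 4] gives the following.

**Corollary 1** *Fix $\Gamma\ge2$, and let $p$ and $\epsilon$ be as in Theorem 1. In the worst case over markets with $p$ consumers and $p$ goods, the least number of segments in a $(\Gamma,\epsilon)$-trajectory is $\Theta(p\ln(1/\epsilon))$ for the central path of $F$, and $\Theta(p^{3/4}\ln(1/\epsilon))$ for the central path of $G$.*

Part 1 of the theorem also shows that the choice $\theta=\Theta(1/p)$ in [5] is optimal within the family (1), up to a constant factor in the number of steps. Part 2, with constant $\theta$, gives the lower bound $\Omega(p\ln(1/\epsilon))$ for the primal-dual neighborhoods described in Section 2. The proofs make no use of the redundant constraints that arise from zero utilities, and they remain valid if those constraints are omitted from the barriers.

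## 5 The Lee-Sidford barrier

The exponent $3/4$ can be reduced by leaving the family (1). For this we need the objective to be compatible with the new barrier, in the sense of [9]. This follows from the feasibility of the Dikin ellipsoid.

**Proposition 1** *Let $\Phi$ be a $\vartheta$-self-concordant barrier for a bounded polyhedron with slacks $s_k$, and let $f=-\sum_k\omega_k\ln s_k$, where $\omega\ge0$. Then*

$$|D^3f[\xi,\xi,\xi]|\le2D^2f[\xi,\xi]\,(D^2\Phi[\xi,\xi])^{1/2}$$

*at every interior point and for every direction $\xi$. Consequently $f$ is $1$-compatible with $\Phi$, and $\Phi+f$ is a $(\vartheta+e^T\omega)$-self-concordant barrier.*

Proof: Let $\delta_k=\nabla s_k^T\xi/s_k$. The Dikin ellipsoid of $\Phi$ is feasible, so $|\delta_k|\le(D^2\Phi[\xi,\xi])^{1/2}$. The inequality follows from $D^2f[\xi,\xi]=\sum_k\omega_k\delta_k^2$ and $D^3f[\xi,\xi,\xi]=-2\sum_k\omega_k\delta_k^3$. Adding it to the self-concordance inequality for $\Phi$ shows that $\Phi+f$ is $1$-self-concordant. The bound on the parameter follows from $|Df[\xi]|^2\le(e^T\omega)D^2f[\xi,\xi]$ and the Cauchy-Schwarz inequality. □

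In particular, weighted logarithmic objectives are compatible with the scaled volumetric-logarithmic barrier itself, contrary to a remark in [5, Section 3]. The additional logarithmic terms in $G$ are not needed for compatibility.

Apply the proposition to DEGF, with $f=-\sum_iw_i\ln z_i$. At the minimizer of $\Phi$, the Newton decrement of $\Phi+tf$ is at most $te^Tw=t$. The barrier algorithm of [9, Section 3.2] can therefore start with a constant value of $t$. It reaches an $\epsilon$-optimal point in $O(\sqrt\vartheta\ln(\vartheta/\epsilon))$ Newton steps.

Lee and Sidford [7] construct a self-concordant barrier $\Phi_{LS}$ with parameter $m\ln^{O(1)}n$. Its gradient is $-\sum_k\nu_k\nabla s_k/s_k$, where the $\nu_k$ are Lewis weights, up to the normalization of the barrier. Thus $0\le\nu_k\le\bar\nu$ for some $\bar\nu=\ln^{O(1)}n$.

By Proposition 1, $\Phi=\Phi_{LS}+(2\bar\nu/p)F$ is a self-concordant barrier for DEGF with parameter $p\ln^{O(1)}p$. After division by $2\bar\nu$ its weights lie in $[1/p,1]$, so its central path is contained in the class $\mathrm W_{1/p}$. Theorem 1(2) now applies.

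**Corollary 2** *Started at the minimizer of $\Phi$, the barrier algorithm finds an $\epsilon$-optimal solution of DEGF in $\sqrt p\,\ln^{O(1)}p\cdot\ln(p/\epsilon)$ Newton steps. For $\Gamma$, $p$ and $\epsilon$ as in Theorem 1, there is a market on which every $(\Gamma,\epsilon)$-trajectory for the central path of $\Phi$, starting at that minimizer, has $\Omega(\sqrt p\ln(1/\epsilon))$ segments.*

Corollary 2 concerns the number of iterations only. We make no claim about the arithmetic cost of an iteration with $\Phi$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2 (2018), 140-178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, Interior point methods are not worse than simplex. arXiv:2206.08810, 2022.

[3] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

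[4] K.M. Anstreicher, Volumetric path following algorithms for linear programming. *Math. Prog.* 76 (1997), 245-263.

[5] K.M. Anstreicher, Interior-point algorithms for a generalization of linear programming and weighted centering. Manuscript, University of Iowa, February 2011.

[6] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Math. Prog.* 113 (2008), 1-14.

[7] Y.T. Lee and A. Sidford, Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033, 2019.

[8] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Technical report, Lehigh University, 2014.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[10] Y. Nesterov and M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* 2 (2002), 333-361.

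[11] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62 (1996), 233-252.

[12] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets. *Math. Prog.* 73 (1996), 291-341.

[13] P.M. Vaidya and D.S. Atkinson, A technique for bounding the number of iterations in path following algorithms. In *Complexity in Numerical Optimization*, P.M. Pardalos, ed., World Scientific, Singapore, 1993, 462-489.

[14] Y. Ye, A path to the Arrow-Debreu competitive market equilibrium. *Math. Prog.* 111 (2008), 315-348.

[15] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Prog.* 5 (1973), 255-266.
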